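# How Short Can an Approximate Finite-Time Consensus Sequence Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of combination matrices needed for exact finite-time consensus is determined, to within a factor of two, by the diameter of the graph. We ask what replaces the diameter when a spectral-norm error $\epsilon$ is tolerated. The relevant quantity is an $\epsilon$-diameter $D(\epsilon)$, the largest distance between two sufficiently large sets of agents. On graphs of bounded degree, the shortest sequence has length between $D(\epsilon)$ and $O(D(\epsilon)^{3/2}\sqrt{\ln(1/\epsilon)})$, whatever the number of agents. This upper bound is optimal in both parameters, already at degree three. A corresponding bound holds on every connected graph. We also show that the exact problem is not the limit of the approximate one: some graphs reach every positive accuracy in $4h+1$ rounds, but need at least $6h$ rounds for exact consensus.

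## I. Introduction and Related Work

Consider $K\ge2$ agents on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Agent $k$ stores one value, which it updates in round $i$ according to
$$w_{k,i}=\sum_{\ell\in\mathcal N_k}[A_i]_{k\ell}\,w_{\ell,i-1},\tag{1}$$
where the neighbourhood $\mathcal N_k$ includes $k$. This is the mixing step of decentralized learning algorithms. The matrices $A_1,\dots,A_\tau$ form a finite-time consensus (FTC) sequence if their product is $\Pi\triangleq\frac1K\mathbf 1\mathbf 1^{\mathsf T}$. The shortest possible length, called the consensus number, is at least the diameter $D$ and at most twice the radius [2].

Fainman and Vlaski [1], [3] relax this requirement and measure a sequence by
$$\epsilon_\tau=\|A_\tau\cdots A_1-\Pi\|.\tag{2}$$
The network-dependent noise term in their bounds for gradient tracking scales with the square of $\tau/(1-\epsilon_\tau)$. They observe that it may pay to choose $\tau$ below the consensus number. Their analysis takes the sequence as given, which leaves a question about the graph itself: *how short can a sequence with error $\epsilon$ be, and what takes the place of the diameter?*

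Two general designs are available. One is exact averaging over a spanning tree. The other is Chebyshev acceleration [4] of the fastest-mixing static matrix [5], which takes $O(\gamma^{-1/2}\ln(1/\epsilon))$ rounds for a spectral gap $\gamma$. Lower bounds come from pairs of distant sets, as in van Dam and Haemers [6]. These estimates can be far apart. At bounded degree, the first is not bounded by any function of the lower bound, and the second can be exponential in it (Section III).

A related approximation problem arises in operator algebras. Khukhro, Li, Vigolo and Zhang [7] show that $\Pi$ is close to a matrix of bounded range when large sets are uniformly close to each other and the geometry is bounded. Zhang and Zhu [8] give a quantitative version. Those results do not require the approximating matrix to preserve the average or to factor into one-hop steps. Vertex expansion is also known to control the fastest-mixing gap, up to a square and the logarithm of the degree [9]–[12]. We build on that method.

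In this work we prove a converse to the separation bound using only iterations of the form (1) (Theorem 1). We show that the converse is optimal, even for linear schemes with unlimited memory and message size (Theorem 2). We then show that a factor approaching $3/2$ can separate the consensus number from the length that suffices for every positive accuracy (Theorem 3). Matrix factorization with prescribed supports is known to have unattained infima [15]. The new point in Theorem 3 is that this happens for consensus, and persists when the number of rounds is increased by almost one half.

## II. Analysis

### A. Overview

Section II-C builds a sequence in two stages. We first find a stochastic matrix with a large spectral gap whose links may span many hops. We then replace it by one-hop matrices, at a cost that does not depend on how many long links pass through the same agent. Section II-D constructs a graph on which no short sequence works. The main results are assembled in Section II-E, and Section II-F treats the limit $\epsilon\to0$.

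Throughout, $c$, $C$, $C_0$ and the constants in $O(\cdot)$ are positive and universal.

### B. Assumptions and Definitions

Let $d(\cdot,\cdot)$ denote graph distance. A matrix has *range $r$* if its $(k,\ell)$ entry vanishes whenever $d(k,\ell)>r$. It is *balanced* if all its rows and columns sum to one.

**Assumption 1 (Combination matrices).** Each $A_i$ is a real matrix of range one, and the product $A_\tau\cdots A_1$ is balanced.

Balance means that a full pass preserves agreement and preserves the average. As in the definition of the consensus number [2], the weights have no sign or size restriction. Let $\tau(\epsilon)$ be the least length of such a sequence with $\epsilon_\tau\le\epsilon$. Then $\tau(0)$ is the consensus number, and $\tau(\epsilon)\le\tau(0)\le2D$.

For a nonempty set $X\subseteq\mathcal V$, define its odds $o(X)\triangleq|X|/(K-|X|)$, with $o(\mathcal V)=\infty$. For $0\le\epsilon<1$, the *$\epsilon$-diameter* is
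$$D(\epsilon)\triangleq\max\{d(X,Y):\ o(X)\,o(Y)>\epsilon^2\}.\tag{3}$$
It is at least one, and it equals $D$ when $\epsilon<1/(K-1)$. We write $\Gamma_s(X)$ for the set of agents within distance $s$ of $X$, and $N(\epsilon)$ for the largest number of agents in a ball of radius $D(\epsilon)$.

Part (a) of the first lemma is the classical separation argument [6].

**Lemma 1 (Separation).** *Let $0<\epsilon<1$. Then:*

*(a) $D(\epsilon)\le\tau(\epsilon)$.*

*(b) $D(\epsilon^j)\le jD(\epsilon)$ for every integer $j\ge1$.*

*(c) If $s\ge D(\epsilon)$, then $|\Gamma_s(X)|\ge\min\{K/2,\ |X|/(2\epsilon^2)\}$.*

*Proof.* Let $W$ be balanced and of range $\tau$, with $\|W-\Pi\|\le\epsilon$. Then $W-\Pi=(I-\Pi)(W-\Pi)(I-\Pi)$. If $d(X,Y)>\tau$, we have
$$\frac{|X||Y|}{K}=|\mathbf 1_X^{\mathsf T}(W-\Pi)\mathbf 1_Y|\le\frac{\epsilon}{K}\sqrt{|X|(K-|X|)\,|Y|(K-|Y|)}.$$
Hence $o(X)o(Y)\le\epsilon^2$, which proves (a).

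For $s\ge D(\epsilon)$, apply (3) to $X$ and the complement of $\Gamma_s(X)$. This gives $o(\Gamma_s(X))\ge o(X)/\epsilon^2$. Iterating $j$ times proves (b). Part (c) follows because $o(X)\ge|X|/K$, while $o(Z)\le2|Z|/K$ whenever $|Z|\le K/2$. ∎

### C. Construction of the Sequence

The next lemma uses Roch's dual formulation [9] and Gaussian projection, as in [10]–[12]. The bounds of [11], [12] give a gap of order $1/\ln N$ in this setting. A packing argument gains the further factor $\ln(1/\delta)$ that the optimal dependence on accuracy requires.

**Lemma 2 (Long-range matrix).** *Let $0<\delta\le1/512$ and $s\ge D(\delta)$. Suppose that every ball of radius $s$ has at most $N$ agents. Then there is a symmetric stochastic matrix $B$ of range $s$ with*
$$1-\lambda_2(B)\ge\frac c\Lambda,\qquad \Lambda\triangleq1+\frac{\ln N}{\ln(1/\delta)}.$$

*Proof.* Call two agents *linked* if their distance is at most $s$. Definition (3) and Lemma 1(c) give two properties:

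- **(P1)** Any two sets with more than $\delta K$ agents each are within distance $s$.
- **(P2)** If $|X|\le K/20$, then $|\Gamma_s(X)|\ge8|X|$.

Let $f_k$ be Euclidean vectors with mean $\bar f$. Let $g_k\ge0$ satisfy $\|f_k-f_\ell\|^2\le g_k+g_\ell$ for all linked pairs. We first show that
$$\sum_k\|f_k-\bar f\|^2\le O(\Lambda)\sum_kg_k.\tag{4}$$
If $g=0$, then $f$ is constant. Otherwise we scale so that $\sum_kg_k=K$.

*Step 1: projection.* Put $m=\lfloor\log_7(1/(4\delta))\rfloor$, so that $m\ge2$ and $m\ge c\ln(1/\delta)$. Let $\Phi$ have $m$ rows of independent centred Gaussian entries with variance $1/m$. For a fixed $x$, the Chernoff bounds for the chi-squared law give
$$\mathbb P\big(\|\Phi x\|^2>t\|x\|^2\big)\le(\sqrt2e^{-t/4})^m,\qquad \mathbb P\big(\|\Phi x\|<\tfrac1{100}\|x\|\big)\le(10^{-4}e)^{m/2}.$$
The second probability is below $10^{-3}$. Choose $t=O(\Lambda)$ so that the first is at most $10^{-3}/N$. Call a pair *stretched* or *shrunk* if the first or second event, respectively, holds for $x=f_k-f_\ell$.

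By Markov's inequality, we can fix $\Phi$ so that at most $K/100$ agents belong to a stretched linked pair, and at most $K^2/100$ ordered pairs are shrunk. Discard the agents in stretched linked pairs and those with $g_k>100$. The remaining set $S$ has at least $0.98K$ agents. Its linked pairs satisfy
$$\|\Phi f_k-\Phi f_\ell\|\le a\triangleq\sqrt{200t}.$$

*Step 2: concentration.* Among the points $\Phi f_k$, $k\in S$, choose a maximal set of centres at mutual distances greater than $a$. Divide $S$ into cells by assigning each agent to a centre within distance $a$ of its image.

By comparing volumes, at most $7^m$ centres lie within $3a$ of a given centre, itself included. We can therefore colour the cells with $7^m$ colours so that centres of the same colour are more than $3a$ apart. Distinct cells of one colour have no link between them.

Some colour covers at least $0.98\cdot7^{-m}K>3\delta K$ agents. If all its cells had at most $\delta K$ agents, they could be split into two groups with more than $\delta K$ agents each, contradicting (P1). Hence some cell $X$ has more than $\delta K$ agents.

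By (P1) again, $S'=S\cap\Gamma_s(X)$ has at least $0.97K$ agents. Their images lie within $2a$ of the centre of $X$. Some $k_0\in S'$ forms a shrunk pair with at most $0.011K$ agents. Translate so that $f_{k_0}=0$. Then all but at most $K/20$ agents satisfy $\|f_k\|\le R\triangleq400a$.

*Step 3: the remaining agents.* Let $\phi(u)=\#\{k:\|f_k\|>u\}$ and $\psi(u)=\#\{k:2g_k>u^2\}$. For $u\ge R$, the set
$$\{k:\ \|f_k\|>2u,\ \ 2g_k\le u^2\}$$
has at least $\phi(2u)-\psi(u)$ and at most $K/20$ elements. Every agent $\ell$ linked to this set has $\|f_\ell\|>u$ or $2g_\ell>u^2$. Property (P2) therefore gives $8\phi(2u)\le\phi(u)+9\psi(u)$. With $Q=\sum_k\|f_k\|^2$, we obtain
$$Q=\int_0^\infty8u\,\phi(2u)\,du\le4R^2K+\int_0^\infty u\big(\phi(u)+9\psi(u)\big)du=4R^2K+\frac Q2+9K.$$
Since $R^2=O(\Lambda)$ and $\sum_k\|f_k-\bar f\|^2\le Q$, this proves (4).

*Step 4: duality.* Consider nonnegative weights $b_{k\ell}$ on unordered linked pairs of distinct agents, with total weight at most one at each agent. Consider also vectors with $\bar f=0$ and $\sum_k\|f_k\|^2=1$. For fixed $f$, linear programming duality identifies the maximum of $\sum b_{k\ell}\|f_k-f_\ell\|^2$ with the least admissible value of $\sum_kg_k$. By (4), this is at least $c/\Lambda$.

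The objective is bilinear in $b$ and in the Gram matrix of $f$, and both range over compact convex sets. By the minimax theorem, one choice of $b$ achieves $c/\Lambda$ for all $f$. Take these weights as the off-diagonal entries of $B$, and fill the diagonal so that the rows sum to one. ∎

Applying $B$ directly may be slow, since many links can pass through an agent that stores only one value. We avoid routing them separately. Instead, each agent temporarily receives a weight proportional to the traffic through it. Changing the stationary distribution to bypass bottlenecks is an idea used in [10], where it gives a bound in terms of the diameter. Here the change is made over $s$ hops and is then reversed exactly.

**Lemma 3 (One-hop realization).** *Let $B$ be symmetric, stochastic and of range $s\ge1$, with $1-\lambda_2(B)\ge\gamma$ for some $0<\gamma\le1$. Then, for $0<\epsilon<1$,*
$$\tau(\epsilon)\le2s+\big\lceil s\sqrt{6/\gamma}\,\ln(2/\epsilon)\big\rceil.$$
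*Every matrix in the resulting sequence has unit row sums, and the product is symmetric.*

*Proof.* Draw $(k,\ell)$ with probability $B_{k\ell}/K$. Let $v_0=k,v_1,\dots,v_s=\ell$ be a shortest path, padded with pauses. Independently, let $\theta$ be uniform on $\{0,\dots,s\}$. Let $\pi$ be the law of $v_\theta$, which is positive because $v_0$ is uniform. Put $M=\operatorname{diag}(\pi)$, and define a Laplacian $L$ of range one by
$$x^{\mathsf T}Lx=\frac1s\sum_{j=1}^s\mathbb E\,(x_{v_j}-x_{v_{j-1}})^2.$$

Since $(a-b)^2\le2a^2+2b^2$, we have $L\preceq4\frac{s+1}{s}M\preceq8M$. By Cauchy–Schwarz, $\mathbb E(x_{v_j}-x_{v_0})^2\le s^2x^{\mathsf T}Lx$ for every $j$. If $\mathbf 1^{\mathsf T}x=0$, the gap of $B$ gives $2\gamma\,\mathbb Ex_{v_0}^2\le\mathbb E(x_{v_s}-x_{v_0})^2$. On this hyperplane, therefore,
$$x^{\mathsf T}Mx\le2\,\mathbb Ex_{v_0}^2+2\,\mathbb E(x_{v_\theta}-x_{v_0})^2\le\frac{3s^2}{\gamma}\,x^{\mathsf T}Lx.$$

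The matrix $M^{-1}L$ is self-adjoint on $\ell^2(\pi)$ and annihilates constants. By the Courant–Fischer theorem, its other eigenvalues lie in $[\lambda,8]$, where $\lambda=\gamma/(3s^2)$.

Let $p(z)=\prod_{j=1}^q(1-z/z_j)$ be the degree-$q$ Chebyshev polynomial of this interval, normalized by $p(0)=1$. Its roots are real, and $|p|\le2e^{-q\sqrt{\lambda/2}}$ on $[\lambda,8]$. This is at most $\epsilon$ for $q=\lceil s\sqrt{6/\gamma}\ln(2/\epsilon)\rceil$.

It remains to pass between the uniform law and $\pi$. Let $u_j=v_{\min(j,\theta)}$ have law $\pi_j$. These laws are positive, $\pi_0$ is uniform, and $\pi_s=\pi$. Define
$$[F_jx]_k=\mathbb E[x_{u_{j-1}}\mid u_j=k],\qquad [F_j^*x]_k=\mathbb E[x_{u_j}\mid u_{j-1}=k].$$
Both matrices are stochastic and of range one. They are mutually adjoint contractions between $\ell^2(\pi_{j-1})$ and $\ell^2(\pi_j)$, and they preserve means. Set
$$W=F_1^*\cdots F_s^*\ \prod_{j=1}^q\big(I-z_j^{-1}M^{-1}L\big)\ F_s\cdots F_1.\tag{5}$$
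This is a product of $2s+q$ matrices of range one with unit row sums. It is self-adjoint for the uniform law, and hence symmetric and balanced. If $x$ has mean zero, then $F_s\cdots F_1x$ has $\pi$-mean zero, so $\|Wx\|\le\epsilon\|x\|$. ∎

### D. A Hard Graph

For the lower bound we sample a sparse graph from a noise kernel, in the spirit of the hard instances for vertex expansion in [13]. An upper bound on the spectral gap would not be enough, because we must exclude all signed matrices of a given range. We do so by an interpolation argument akin to polynomial symmetrization [17].

We use the following consequence of [14, Theorem 3.4]. Let $0<\rho<1$, let $a$ be uniform on a discrete cube, and obtain $a'$ by flipping each coordinate independently with probability $(1-\rho)/2$. If the sets $S$ and $T$ both have density at least $\alpha$, then
$$\mathbb P(a\in S,\ a'\in T)\ge\alpha^{2/(1-\rho)}.\tag{6}$$

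**Lemma 4.** *Let $0<\epsilon\le1/128$, $0<\eta\le1/2$ and $r=\big\lfloor\ln(1/(8\epsilon))/(2\sqrt\eta)\big\rfloor$. There is a connected graph $H$ with $D(\epsilon)=1$ and maximum degree at most $2^{C_0\ln(1/\epsilon)/\eta}$, on which no matrix of range $r$ is within $\epsilon$ of $\Pi$.*

*Proof.* *Step 1: interpolation weights.* Note that $r\ge1$. Put $\rho=1-\eta$ and $\rho_j=\rho\cos(j\pi/r)$ for $0\le j\le r$. The Lagrange weights $c_j=\prod_{i\ne j}(1-\rho_i)/(\rho_j-\rho_i)$ satisfy
$$\sum_jc_j\rho_j^t=1\qquad(t=0,\dots,r).\tag{7}$$
The sign of $c_j$ is $(-1)^j=T_r(\rho_j/\rho)$, where $T_r$ is the Chebyshev polynomial. Since $1/\rho\le1+2\eta\le\cosh(2\sqrt\eta)$,
$$1\le\kappa\triangleq\sum_j|c_j|=T_r(1/\rho)\le e^{2r\sqrt\eta}\le\frac1{8\epsilon}.\tag{8}$$

*Step 2: a random graph.* Put $\beta=\epsilon^2/4$ and $q=\lceil4(2/\beta)^{2+2/\eta}\rceil$, and choose an integer $n\ge1000(r+1)q^r\kappa^2$. A *label* $a=(a^0,\dots,a^r)$ consists of $r+1$ blocks in $\{\pm1\}^n$. Let $P$ be the symmetric Markov kernel that flips each bit of block $j$ independently with probability $(1-\rho_j)/2$. Let $a_0,a_1,\dots$ be its stationary chain.

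Take $q$ vertices for each label, giving $K_0$ vertices in total. Join each pair of distinct vertices independently with probability $P(a,b)$, where $a$ and $b$ are their labels. Define
$$y(a,b)=1-\frac1n\sum_jc_j\langle a^j,b^j\rangle,$$
and write $y_{uv}$ for its value at the labels of $u$ and $v$. We claim that each of the following events has probability at least $0.9$:

1. Any two disjoint sets with at least $\beta K_0$ vertices each are joined by an edge.
2. At most $\beta K_0$ vertices have degree above $10q/\beta$.
3. The sum of $y_{uv}^2$ over ordered pairs with $d(u,v)\le r$ is at most $K_0/100$.

For event 1, fix the two sets. Let $f(a)$ and $g(a)$ be the fractions of vertices with label $a$ that they contain. The expected number of edges between them is $qK_0\,\mathbb E[f(a_0)g(a_1)]$.

Factor $P=P_\rho P'$, where $P_\rho$ has correlation $\rho$ on every bit and $P'$ has correlation $\cos(j\pi/r)$ on block $j$. The functions $f$ and $P'g$ take values in $[0,1]$ and have means at least $\beta$. Each is therefore at least $\beta/2$ on a set of density at least $\beta/2$. By (6),
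$$\mathbb E[f(a_0)g(a_1)]\ge(\beta/2)^{2+2/\eta}\ge4/q.$$
The probability of having no edge is thus at most $e^{-4K_0}$. A union bound over at most $3^{K_0}$ pairs of sets proves the claim for event 1.

For event 2, the expected sum of the degrees is at most $qK_0$, and Markov's inequality applies.

For event 3, identity (7) gives $\mathbb E\,y(a_0,a_t)=0$ for $t\le r$. Independence of the bits then gives $\mathbb E\,y(a_0,a_t)^2\le\kappa^2/n$. Bound the sum over pairs by the sum over simple paths of length at most $r$. Its expectation is at most
$$\sum_{t=0}^rK_0\,q^t\,\mathbb E\,y(a_0,a_t)^2\le\frac{K_0}{1000},$$
and Markov's inequality applies again. Fix a graph for which all three events hold.

*Step 3: no matrix of range $r$ is accurate.* The matrix $\Psi=[y_{uv}/K_0]$ equals $\Pi-\sum_jc_jG_j$. Here each $G_j$ is a Gram matrix with trace one and $G_j\mathbf 1=0$. Thus $\langle\Pi,\Psi\rangle=1$ in the trace inner product, and $\Psi$ has nuclear norm at most $1+\kappa$.

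Suppose that $W$ has range $r$ and $\|W-\Pi\|\le2\epsilon$. Then $\|W\|_F\le2\sqrt{K_0}$, so event 3 and Cauchy–Schwarz give $|\langle W,\Psi\rangle|\le1/5$. By (8),
$$1=\langle W,\Psi\rangle+\langle\Pi-W,\Psi\rangle\le\tfrac15+2\epsilon(1+\kappa)\le\tfrac7{10},$$
which is impossible.

*Step 4: pruning.* We delete a maximal poorly expanding set, as in [7, Lemma 3.1]. First remove the vertices of degree above $10q/\beta$. In the remaining graph, let $Z$ be a largest set, possibly empty, with $|Z|\le2\beta K_0$ and $|\Gamma_1(Z)|\le|Z|/\epsilon^2$. Then $|\Gamma_1(Z)|\le K_0/2$, so event 1 forces $|Z|<\beta K_0$. Remove $Z$ to obtain $H$, with $K_1\ge(1-2\beta)K_0$ vertices.

By maximality of $Z$, every set $X$ in $H$ with $|X|\le\beta K_0$ has a closed neighbourhood in $H$ of size at least $|X|/\epsilon^2$.

Let $X,Y$ be nonempty, disjoint and nonadjacent in $H$, with $|X|\le|Y|$. Event 1 gives $|X|<\beta K_0$, and hence $K_1-|Y|\ge|X|/\epsilon^2$. Also $K_1-|X|\ge|Y|$. Therefore $o(X)o(Y)\le\epsilon^2$. Complementary sets have odds product one, so $H$ is connected, and $D(\epsilon)=1$. The degree bound follows from the choice of $q$.

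Finally, suppose that a matrix of range $r$ on $H$ is within $\epsilon$ of the averaging matrix of $H$. Extend both matrices by zeros. The two averaging projections then differ in norm by $\sqrt{1-K_1/K_0}\le\epsilon$, which contradicts Step 3. ∎

### E. Main Result

**Theorem 1.** *For every connected graph and every $0<\epsilon\le1/2$,*
$$D(\epsilon)\ \le\ \tau(\epsilon)\ \le\ C\,D(\epsilon)\sqrt{\ln N(\epsilon)\,\ln(1/\epsilon)}.\tag{9}$$
*In particular, if the maximum degree is $\Delta$, then*
$$\tau(\epsilon)\le C\,D(\epsilon)^{3/2}\sqrt{\ln(\Delta+1)\,\ln(1/\epsilon)}.\tag{10}$$

*Proof.* The lower bound is Lemma 1(a). If $\epsilon<1/(K-1)$, then $\tau(\epsilon)\le2D=2D(\epsilon)$, which suffices because $N(\epsilon)\ge2$.

Otherwise, Lemma 1(c) applied to a single agent gives $N(\epsilon)\ge1/(2\epsilon)$, and so $\ln(1/\epsilon)\le2\ln N(\epsilon)$. Put $\delta=\epsilon^9$ and $s=9D(\epsilon)$. By Lemma 1(b), $s\ge D(\delta)$. Balls of radius $s$ have at most $N(\epsilon)^9$ agents. Lemma 2 thus provides a matrix of range $s$ with gap at least some $\gamma\le1$ satisfying
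$$\frac1\gamma=O\!\left(\frac{\ln N(\epsilon)}{\ln(1/\epsilon)}\right).$$
Lemma 3 now gives (9). Inequality (10) follows from $N(\epsilon)\le(\Delta+1)^{D(\epsilon)}$. ∎

**Theorem 2 (Optimality).** *For every $0<\epsilon\le1/2$ and every $s\ge C\ln(1/\epsilon)$, there is a connected graph of maximum degree three with*
$$D(\epsilon)\le s\qquad\text{and}\qquad\tau(\epsilon)\ge c\,s^{3/2}\sqrt{\ln(1/\epsilon)}.$$
*The same lower bound holds for the range of any balanced matrix within $\epsilon$ of $\Pi$. Hence the upper bounds (9) and (10) are attained up to a universal constant.*

*Proof.* Suppose first that $\epsilon\le1/128$. Put $h=\lfloor(s-1)/8\rfloor$ and $\eta=C_0\ln(1/\epsilon)/h$. For large $C$ we have $\eta\le1/2$. Lemma 4 gives a graph $H$ of degree at most $2^h$, with $r\ge c\sqrt{h\ln(1/\epsilon)}$.

Replace each vertex of $H$ by a *block*: a complete binary tree of depth $h$, with a path of $h$ edges hanging from each leaf. For each edge of $H$, join two previously unused path ends in the corresponding blocks. The new graph is connected and has maximum degree three. All blocks have the same size $b$ and diameter $4h$.

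A set containing a fraction $x$ of the agents meets at least a fraction $x$ of the blocks. Since $H$ has $\epsilon$-diameter one, any two sets with odds product above $\epsilon^2$ meet equal or adjacent blocks. Hence $D(\epsilon)\le8h+1\le s$.

Crossing a block between two distinct path ends takes more than $2h$ steps. Blocks at distance greater than $r$ in $H$ are therefore more than $2hr$ apart. Suppose that $W$ has range $2hr$ and is within $\epsilon$ of $\Pi$. With the isometry $U=I\otimes\mathbf 1_b/\sqrt b$, the matrix $U^{\mathsf T}WU$ has range $r$ on $H$ and is within $\epsilon$ of its averaging matrix. This contradicts Lemma 4. The required range thus exceeds $2hr\ge c\,s^{3/2}\sqrt{\ln(1/\epsilon)}$.

For $\epsilon>1/128$, use the graph constructed for $\epsilon^7$. We have $D(\epsilon)\le D(\epsilon^7)$, and a balanced $W$ satisfies $W^7-\Pi=(W-\Pi)^7$. Only the constants change. ∎

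### F. The Limit of Vanishing Error

For $\epsilon<1/(K-1)$, we have $D\le\tau(\epsilon)\le\tau(0)\le2D$. One might expect the middle inequality to become an equality for sufficiently small $\epsilon>0$. It need not. The construction below uses the standard bitwise cover of the relation $i\ne j$ from communication complexity.

**Theorem 3.** *For every integer $h\ge1$, there is a connected graph with*
$$\tau(\epsilon)\le4h+1\quad\text{for all }\epsilon>0,\qquad\text{and}\qquad\tau(0)\ge6h.$$

*Proof.* Choose $n=2^b>12bh$ with $b\ge1$. For $0\le i<n$, let $i_p$ denote the $p$th binary digit of $i$, where $0\le p<b$.

The graph has *stations* $s_0,\dots,s_{n-1}$ and $t_0,\dots,t_{n-1}$. From each station hangs a path of length $h$, whose far end we call its *tip*. There are also *relays*, each joined to certain stations by internally disjoint paths of length $h$:

- Two *side relays* are joined to all the $s_i$ and to all the $t_j$, respectively.
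- For each $j\le i$, a *private relay* is joined to $s_i$ and $t_j$.
- For each $p$ and $\sigma\in\{0,1\}$, a *bit relay* is joined to all $s_i$ with $i_p=\sigma$ and all $t_j$ with $j_p\ne\sigma$.

*Exact consensus.* Suppose that $A_\tau\cdots A_1=\Pi$ with $\tau<6h$. Expand the coefficient from the tip of $s_i$ to the tip of $t_j$ as a sum over walks, with pauses allowed. Distinct relays are at least $2h$ apart, and every relay is at least $2h$ from every tip. Each contributing walk therefore visits exactly one relay, which must be joined to both $s_i$ and $t_j$.

Write the resulting $n\times n$ submatrix as $\frac1K\mathbf 1\mathbf 1^{\mathsf T}=X+Y$, where $X$ collects walks through bit relays and $Y$ collects walks through private relays. Walks that first visit a given relay at a given time contribute a matrix of rank at most one. Hence $\operatorname{rank}X\le2b\tau$, and $\operatorname{rank}Y\le2b\tau+1<n$.

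On the other hand, $Y_{ji}=0$ for $j>i$. No bit relay is joined to both $s_i$ and $t_i$, so $Y_{ii}=1/K$. Thus $Y$ is triangular and invertible, a contradiction.

*Approximate consensus.* Every agent is within distance $h$ of a station. In the first $h$ rounds, the stations collect the sums of their trees in a shortest-path forest. In the last $h$ rounds, they divide their results by $K$ and broadcast them along the same forest.

The stations exchange their sums in the $2h+1$ rounds in between. Each side relay adds the values from its side and returns the total. For the transfer from $s_i$ to $t_j$, fix $0<z<1$ and use the telescoping identity
$$1-z^{j-i}=\sum_{p=0}^{b-1}z^{-(i\bmod2^p)}\big(1-z^{2^p(j_p-i_p)}\big)\,z^{\,j\bmod2^p}.\tag{11}$$
Term $p$ vanishes if $i_p=j_p$. If $i_p=\sigma\ne j_p$, its middle factor is the constant $1-z^{2^p(1-2\sigma)}$. The term is then a function of $i$ times a function of $j$, so bit relay $(p,\sigma)$ can deliver it for all its pairs while holding a single value. Each private relay delivers the coefficient $z^{j-i}$. The total coefficient is $1$ for $j\le i$, and $1-z^{j-i}$ for $j>i$.

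The transfer from the $t_j$ to the $s_i$ uses the transposed weights and starts one round later. At position $x\in\{0,\dots,2h\}$ along a route from $s_i$ to $t_j$, the two transfers are present at times $x$ and $2h+1-x$. These times differ, so one stored value per agent suffices. Each station adds up the values it receives.

All entries of the resulting product $W$ lie in $[(1-z)/K,\,1/K]$. By Sinkhorn's theorem [16], a positive matrix can be made doubly stochastic by positive diagonal scalings on the left and right. We absorb these scalings into the last and first factors.

The scalings preserve the ratios $W_{k\ell}W_{k'\ell'}/(W_{k\ell'}W_{k'\ell})$, which tend to one as $z\to0$. Every limit point of the scaled products is therefore doubly stochastic and of rank one, and so equals $\Pi$. ∎

## III. Examples and Discussion

**When shortening pays.** Repeating a sequence with $\epsilon_\tau<1$ a total of $\lceil1/(1-\epsilon_\tau)\rceil$ times brings its error below $1/2$. Over all such sequences satisfying Assumption 1, we therefore have
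$$\tfrac12\,\tau(1/2)\ \le\ \inf\frac{\tau}{1-\epsilon_\tau}\ \le\ 2\,\tau(1/2).$$
At bounded degree, giving up exactness thus improves this ratio by a factor between the orders $D/D(1/2)^{3/2}$ and $D/D(1/2)$. On any graph the improvement is $O(\ln K)$, since Lemma 1(b) gives $D\le\lceil\log_2K\rceil D(1/2)$. On a path, the topology simulated in [1], the two end segments give $D(1/2)\ge K/3-1$, so only a constant factor is available.

**Comparison with the standard designs.** Attach a complete binary tree of depth $h$ to each vertex of a large 3-regular expander. A set of agents meets at least its own fraction of the trees, so $D(1/2)\le2h+O(1)$. The consensus number grows without bound with $K$. The indicator of one tree shows that every symmetric stochastic matrix of range one has gap $O(2^{-h})$, so the Chebyshev guarantee is exponential in $h$. Theorem 1 guarantees $O(h^{3/2})$ rounds without using any special structure.

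**Numerical design.** On the graphs of Theorem 3, minimizing $\epsilon_\tau$ at any length from $4h+1$ to $6h-1$ has infimum zero and no minimizer. By compactness, the weights of every minimizing sequence diverge. A small residual alone therefore does not certify that the consensus number has been reached.

**Scope.** The lower bounds apply in particular to the doubly stochastic sequences analysed in [1]. The upper bounds use the larger class in Assumption 1, whose individual factors may have negative entries, large norms and column sums different from one. We do not claim that gradient steps can be interleaved with these factors. A complete pass of (5), however, acts as one symmetric balanced mixing matrix that contracts disagreement by the factor $\epsilon$. Its design is centralized, and consists of a fastest-mixing semidefinite program followed by shortest-path computations.

## IV. Conclusion

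The $\epsilon$-diameter controls the length of approximate FTC sequences. On bounded-degree graphs, the shortest sequence can be as long as the $3/2$ power of this distance, times $\sqrt{\ln(1/\epsilon)}$, and is never longer by more than a constant factor. Exactness also has a cost that can remain as the error tends to zero. For graphs of large diameter, the worst-case ratio $\tau(0)/\lim_{\epsilon\downarrow0}\tau(\epsilon)$ lies asymptotically between $3/2$ and $2$. We have not determined its value.

## References

[1] A. Fainman and S. Vlaski, "Decentralized learning with approximate finite-time consensus," arXiv:2501.07967, 2025.

[2] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[3] A. Fainman and S. Vlaski, "On the convergence of decentralized stochastic gradient-tracking with finite-time consensus," arXiv:2505.23577, 2025.

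[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *Proc. ICML*, 2017.

[5] S. Boyd, P. Diaconis and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, 2004.

[6] E. R. van Dam and W. H. Haemers, "Eigenvalues and the diameter of graphs," *Linear and Multilinear Algebra*, vol. 39, 1995.

[7] A. Khukhro, K. Li, F. Vigolo and J. Zhang, "On the structure of asymptotic expanders," arXiv:1910.13320, 2019.

[8] J. Zhang and J. Zhu, "Quantitative decomposition and approximation for quasi-local operators," arXiv:2609.23004, 2026.

[9] S. Roch, "Bounding fastest mixing," *Electron. Commun. Probab.*, vol. 10, 2005.

[10] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816, 2021.

[11] T. C. Kwok, L. C. Lau and K. C. Tung, "Cheeger inequalities for vertex expansion and reweighted eigenvalues," arXiv:2203.06168, 2022.

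[12] V. Jain, H. T. Pham and T.-D. Vuong, "Dimension reduction for maximum matchings and the fastest mixing Markov chain," *Comptes Rendus Mathématique*, 2023.

[13] A. Louis, P. Raghavendra and S. Vempala, "The complexity of approximating vertex expansion," *Proc. FOCS*, 2013.

[14] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006; arXiv:math/0410560.

[15] Q.-T. Le, E. Riccietti and R. Gribonval, "Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

[16] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, vol. 35, 1964.

[17] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.
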